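\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\mt}[1]{\mathtt{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A quasi-linear direct solver for the acoustic single layer equation on rational polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct and analyze a direct solver for the acoustic single layer equation on a fixed finite union of line segments in the plane whose directions differ by rational multiples of $\pi$. The scatterer may be trapping. For piecewise constants on meshes that are uniform on each edge and satisfy $\kappa h\le\vartheta<\pi$, the $N\times N$ Galerkin matrix is factored with backward error $\delta$ in $O(N\log^6(N/\delta))$ operations, assembly included. Each solve costs $O(N\log^3(N/\delta))$. The constants do not depend on the wave number $\kappa\ge1$. With splines of higher order, the density generated by a plane wave or a point source is computed to accuracy $\varepsilon$ in $O((\kappa+L)L^6)$ operations. Here $L=\log(\kappa\rho/\varepsilon)$, and $\rho$ is a given bound for the inverse of the single layer operator. Operations are counted in exact arithmetic.
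\end{abstract}

\section{Introduction}

Time-harmonic scattering by a sound-soft obstacle in the plane reduces to an integral equation of the first kind on the boundary. At wave number $\kappa$, a fixed number of elements per wavelength gives a dense system with $N\sim\kappa$ unknowns. One would like to solve it at a cost close to $N$.

With optimal complexity in view, Gemmrich, Gopalakrishnan and Nigam \cite{GGN12} studied the multigrid method of \cite{BLP94} for this equation on polygons. They proved that, for fixed $\kappa$ and a sufficiently fine coarsest mesh, its convergence rate is independent of the number of levels. Two difficulties remain. Their matrices are assembled and applied in $O(N^2)$ operations. Moreover, the coarsest system is solved exactly, and their experiments indicate that its mesh has to resolve the wavelength. At high frequency this system has at least of the order of $\kappa$ unknowns, and Gaussian elimination spends at least of the order of $\kappa^3$ operations on it.

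Fast summation methods such as \cite{EY09} address the first difficulty, but they do not control the number of iterations. This number is large when waves are trapped, and the recent preconditioner \cite{BLS26} for trapping obstacles again factors a dense matrix on a mesh that resolves the wavelength. Direct solvers that compress the interactions between pieces of the boundary are quasi-linear at fixed frequency \cite{MR05} and have been applied to cavities \cite{LAG14}. Their ranks in general grow in proportion to $\kappa$, thin elongated scatterers being an exception \cite{MR07}. The cost estimates for butterfly-based solvers \cite{GLHM17} rest on the observed compressibility of the factors. Hybrid asymptotic methods need far fewer than $\kappa$ unknowns for plane waves incident on convex polygons and on certain nontrapping polygons \cite{CL07,CHLT15}. For trapping scatterers we know of no proof of quasi-linear cost uniformly in $\kappa$, apart from special geometries whose matrices consist of Toeplitz blocks.

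Our purpose is to give such a proof for all rational polygons and, more generally, for all finite unions of segments whose directions differ by rational multiples of $\pi$. The geometry is fixed, and operations are counted in exact arithmetic. Theorem~\ref{thm:discrete} covers the Galerkin systems of \cite{GGN12} on these boundaries, provided that the number of elements per wavelength stays above a fixed number larger than two. The matrix is factored with backward error $O(\delta)$ in $O(N\log^6(N/\delta))$ operations. The algorithm is deterministic, and nothing is assumed about trapping, resonances or the condition number. Corollary~\ref{cor:bw} treats the combined field equation.

A fixed number of low order elements per wavelength need not be accurate under trapping; see \cite{GRS25} for equations of the second kind. Theorem~\ref{thm:continuous} therefore addresses the integral equation itself. For a plane wave or a point source, the exact density is approximated at a cost of $\kappa$ times logarithmic factors. The tolerance and the norm of the inverse operator enter only through their logarithms.

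The underlying mechanism is the following. A ray in a rational polygon takes only finitely many directions, so a certain polynomial in its tangential frequency is preserved by every reflection. The corresponding differential operator was used by Craster and Shanin \cite{CS05} and by Biggs \cite{B06} to derive embedding formulae. These express all far-field patterns through finitely many solutions, which must be obtained by other means; see \cite{GL23} for their numerical use. We show that a finite difference version of this operator nearly commutes with the Galerkin matrix outside logarithmically many rows and columns. The matrix therefore has small approximate displacement rank in the sense of \cite{KKM79}. From there we adapt ideas developed for Toeplitz systems: Fourier transformation to Cauchy-like form \cite{GKO95}, compression of the transformed matrix \cite{MRT05,CGSXZ07}, and elimination for quasiseparable matrices \cite{EG99}.

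We now state the problem. Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_M\subset\R^2$, where the edges $\Gamma_j$ are closed segments and any two of them meet at most in a common end point. All end points are called corners. We assume throughout that $\Gamma$ is \emph{rational}: after a rotation, the unit tangents satisfy
\begin{equation}\label{eq:rational}
t_j=(\cos\theta_j,\sin\theta_j),\qquad \theta_j\in\frac{\pi}{q}\,\Z,
\end{equation}
for some integer $q\ge1$. For $x\in\Gamma_j$, let $d(x)$ be the distance to the nearer end point of $\Gamma_j$. There is a constant $c_\Gamma\in(0,1]$ such that
\begin{equation}\label{eq:geometry}
\operatorname{dist}(x,\Gamma_l)\ge c_\Gamma\,d(x)\qquad\text{for }x\in\Gamma_j,\ l\ne j .
\end{equation}

It will be useful to admit complex wave numbers $k$ with $\kappa=\Re k\ge1$ and $0\le\Im k\le1$. The fundamental solution and the single layer potential are
\[
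G_k(x)=\frac{\ii}{4}H_0^{(1)}(k|x|),\qquad
S_k\sigma(x)=\int_\Gamma G_k(x-y)\,\sigma(y)\,ds_y .
\]
For a density $\sigma$, we write $\|\sigma\|$ for the norm of $\sigma\,ds$ in $H^{-1}(\R^2)$. The completion of $L^2(\Gamma)$ in this norm is denoted by $H^{-1/2}(\Gamma)$. Its dual $H^{1/2}(\Gamma)$ consists of the traces of functions in $H^1(\R^2)$. On a closed polygon these are the usual spaces. The trace of $S_k$ is the single layer operator $V_k:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$. Given an incident field $u^{\rm inc}_k$, the total field $u^{\rm inc}_k-S_k\sigma_k$ vanishes on $\Gamma$ precisely when
\begin{equation}\label{eq:sl}
V_k\sigma_k=u_k^{\rm inc}|_\Gamma .
\end{equation}
For $\Im k>0$, the associated sesquilinear form is
\begin{equation}\label{eq:fourier}
\VV_k(\sigma,\psi)=\langle V_k\sigma,\psi\rangle
=\frac1{(2\pi)^2}\int_{\R^2}\frac{\hat\sigma(\xi)\,\overline{\hat\psi(\xi)}}{|\xi|^2-k^2}\,d\xi ,
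\end{equation}
where $\hat\sigma$ is the Fourier transform of $\sigma\,ds$.

Section~\ref{sec:alg} establishes the commutation property and builds the algorithm from it. Section~\ref{sec:analysis} bounds error and cost, first for the Galerkin system and then for \eqref{eq:sl}. Section~\ref{sec:examples} discusses examples and limitations.

\section{A direct algorithm}\label{sec:alg}

The algorithm applies a discrete Fourier transform on each edge, sorts the Fourier modes of all edges into one list, and eliminates them in that order. Only the matrix rows that belong to elements near the corners are assembled.

We first fix the discretization. Divide $\Gamma_j$ into $n_j$ elements of equal length $h_j$, and assume that
\begin{equation}\label{eq:resolution}
\kappa h_j\le\vartheta\qquad(j=1,\dots,M)
\end{equation}
for a fixed $\vartheta<\pi$. Mesh sizes on different edges need not be comparable. Let $\phi$ be the cardinal B-spline of order $m\ge1$, with support $[0,m]$, and suppose that $n_j\ge2m-1$. In terms of the arc length $s$ on $\Gamma_j$, the basis functions are
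\[
\phi_{j,a}(s)=\phi(s/h_j-a),\qquad 0\le a<N_j:=n_j-m+1 .
\]
The case $m=1$ gives the piecewise constants of \cite{GGN12}. Let $N=\sum_jN_j$, and let $\mt V$ be the complex symmetric Galerkin matrix of $\VV_k$ in this basis.

The letters $C,c$ denote positive constants that depend only on $\Gamma$ and $\vartheta$, as do the constants in $O(\cdot)$. In particular,
\[
h_j\le C,\qquad h_j^{-1}+|k|\le CN .
\]
We use Euclidean norms for vectors and spectral norms for matrices. The product $\mt x\cdot\mt y$ is bilinear, and $\Im\mt B=(\mt B-\mt B^*)/2\ii$. An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of an elementary or Hankel function.

The following property of the kernel will be used several times.

\begin{lemma}\label{lem:kernel}
Let $x\in\R^2\setminus\{0\}$ and let $t$ be a unit vector. Then $z\mapsto G_k(x+zt)$ extends holomorphically to $|z|\le|x|/4$, and
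\[
|G_k(x+zt)|\le C\log(2+1/|x|)\,e^{\kappa|\Im z|}.
\]
\end{lemma}

\begin{proof}
Put $r^2=(x+zt)\cdot(x+zt)$. Then $\bigl|r^2/|x|^2-1\bigr|\le9/16$. The principal root is thus holomorphic, with $|r|\ge|x|/2$ and $|\arg r|\le\pi/8$. Writing $x+zt=v+\ii v'$ with real vectors $v,v'$, we have
\[
2(\Im r)^2=|r^2|-\Re r^2\le(|v|^2+|v'|^2)-(|v|^2-|v'|^2)=2(\Im z)^2 .
\]
Hence $-\Im(kr)\le\kappa|\Im z|$. The number $kr$ lies in the sector $|\arg\zeta|\le3\pi/8$. There the standard asymptotics at zero and at infinity give
$|H_0^{(1)}(\zeta)|\le C\log(2+1/|\zeta|)e^{-\Im\zeta}$.
\end{proof}

The basis functions are nonnegative with sum at most one, so the absolute row sums of $\mt V$ are bounded. Using also \eqref{eq:fourier}, and passing to the limit if $k$ is real, we obtain
\begin{equation}\label{eq:sign}
\|\mt V\|\le C,\qquad \Im\mt V\ge0 .
\end{equation}

\subsection{A commuting difference operator}

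Define the monic polynomial
\[
P(y)=\prod_{\nu=1}^{q}\Bigl(y-k^2\cos^2\frac{(2\nu-1)\pi}{4q}\Bigr).
\]
Up to scaling, $P(\xi^2)$ is the Chebyshev polynomial of degree $2q$ in $\xi/k$. The next identity is the one behind the embedding formulae of \cite{CS05,B06}.

\begin{lemma}\label{lem:cheb}
If $\Delta U+k^2U=0$ in an open set, then $P(-(t_j\cdot\nabla)^2)U$ does not depend on $j$.
\end{lemma}

\begin{proof}
Pairing conjugate roots of $X^{2q}+Y^{2q}$ gives the polynomial identity
\[
X^{2q}+Y^{2q}=\prod_{\nu=1}^q\Bigl((X+Y)^2-4XY\cos^2\frac{(2\nu-1)\pi}{4q}\Bigr).
\]
Insert the commuting operators
\[
X=-\tfrac{\ii}{2}e^{\ii\theta_j}(\partial_1-\ii\partial_2),\qquad
Y=-\tfrac{\ii}{2}e^{-\ii\theta_j}(\partial_1+\ii\partial_2).
\]
Then $X+Y=-\ii\,t_j\cdot\nabla$, and $4XY=-\Delta$ acts as $k^2$ on $U$ and its derivatives. By \eqref{eq:rational}, $X^{2q}+Y^{2q}$ is independent of $j$.
\end{proof}

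We replace the second derivative along each edge by a difference formula of high order. For an integer $p\ge1$ let
\[
(Df)(z)=2f(z)-f(z+1)-f(z-1),\qquad
Z(y)=\sum_{\nu=1}^{p}\frac{2\,y^\nu}{\nu^2\binom{2\nu}{\nu}} .
\]
The polynomial $Z$ is a Taylor polynomial of $4\arcsin^2(\sqrt y/2)$, so
\begin{equation}\label{eq:Z}
0\le Z\le\pi^2\quad\text{and}\quad Z'\ge1\qquad\text{on }[0,4].
\end{equation}
The operator $Z(D)$ is the classical central difference formula for $-\partial_z^2$. That is, $Z(D)f(0)=-(If)''(0)$, where $If$ is the polynomial that interpolates $f$ at $-p,\dots,p$. The absolute values of its weights sum to at most $Z(4)\le\pi^2$.

\begin{lemma}\label{lem:fd}
Let $f$ be holomorphic on $|z|\le(q+3)p$ with $|f(z)|\le e^{\vartheta|\Im z|}$. Then
\[
\bigl|P(h_j^{-2}Z(D))f(0)-P(-h_j^{-2}\partial_z^2)f(0)\bigr|\le CN^{2q}e^{-cp}.
\]
\end{lemma}

\begin{proof}
Write $P(y)-P(y')=(y-y')P_1(y,y')$ and set
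\[
g=h_j^{-2}P_1\bigl(h_j^{-2}Z(D),-h_j^{-2}\partial_z^2\bigr)f .
\]
This involves real shifts of length at most $(q-1)p$ and derivatives of bounded order. Cauchy's estimate on unit discs gives $|g(z)|\le CN^{2q}e^{\vartheta|\Im z|}$ for $|z|\le3p$. The quantity to be estimated is $g''(0)-(Ig)''(0)$. Differentiating Hermite's formula for the interpolation error twice, we find
\[
g''(0)-(Ig)''(0)=\frac1{\pi\ii}\oint\frac{g(z)}{z^3\,\Pi(z)}\,dz,\qquad
\Pi(z)=\prod_{\nu=1}^p\Bigl(1-\frac{z^2}{\nu^2}\Bigr).
\]
We integrate around the rectangle $|\Re z|\le p+1$, $|\Im z|\le\varrho p$, where $\varrho=\frac14\min(1,\pi-\vartheta)$.

On the vertical sides,
\[
|\Pi(z)|\ge|\Pi(p+1)|=\binom{2p+1}{p}\ge\frac{4^p}{p+1},
\]
whereas $e^{\vartheta|\Im z|}\le e^{\pi p/4}\le3^p$.

On the horizontal sides, let $z=x+\ii y$ and $\nu>p$. Since $|x|\le\nu$,
\[
\Bigl|1-\frac{z^2}{\nu^2}\Bigr|^2
=\Bigl(1-\frac{x^2}{\nu^2}\Bigr)^2+\frac{2y^2}{\nu^2}\Bigl(1+\frac{x^2}{\nu^2}\Bigr)+\frac{y^4}{\nu^4}
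\le\Bigl(1+\frac{2y^2}{\nu^2}\Bigr)^2 .
\]
The product of the factors $|1-z^2/\nu^2|$ over $\nu>p$ is therefore at most $e^{2\varrho^2p}$. The product formula for the sine yields
\[
|\Pi(z)|\ge\frac{\sinh(\pi\varrho p)}{\pi|z|}\,e^{-2\varrho^2p}.
\]
As $\pi-\vartheta\ge4\varrho$, the integrand is at most $CN^{2q}e^{-2\varrho^2p}$ on these sides. The contour has length $O(p)$, and the claim follows.
\end{proof}

To obtain matrices we close the difference formula quasi-periodically. Given $\alpha\in\R$, extend a vector $\mt v\in\C^{N_j}$ to $\Z$ by $\mt v_{a+N_j}=e^{\ii\alpha N_j}\mt v_a$, and apply $P(h_j^{-2}Z(D))$. Doing so on every edge defines a block diagonal $N\times N$ matrix $\mt P_\alpha$. Its stencils are even and have half-width $qp$. The absolute values of their weights sum to at most $CN^{2q}$.

Let
\[
w=\lceil4(q+3)p/c_\Gamma\rceil ,
\]
and call the first $w$ and the last $w$ indices of each edge \emph{corner indices}. Let $\mt C_\alpha$ be the matrix that agrees with $\mt P_0\mt V-\mt V\mt P_\alpha$ in the rows and columns with a corner index and vanishes elsewhere. Its rank is at most $4Mw$. By symmetry of $\mt V$, it can be computed in $O(Np^2)$ operations from the rows of $\mt V$ that belong to the first and last $2w$ indices of each edge. The whole method rests on the following lemma.

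\begin{lemma}\label{lem:commutator}
For every real $\alpha$,
\[
\|\mt P_0\mt V-\mt V\mt P_\alpha-\mt C_\alpha\|\le\eta:=CN^{2q+1}e^{-cp}.
\]
\end{lemma}

\begin{proof}
It suffices to bound by $CN^{2q}e^{-cp}$ the entry of $\mt P_0\mt V-\mt V\mt P_\alpha$ in row $(l,a)$ and column $(j,b)$ when neither is a corner index. Since $w\ge qp$, the stencils centered at these indices do not wrap around, and $\alpha$ plays no role.

If $l=j$, the block of $\mt V$ is a Toeplitz matrix. An even stencil has the same effect on its row index as on its column index, so the entry is zero.

If $l\ne j$, consider
\[
U(\xi)=\int_{\Gamma_l}\int_{\Gamma_j}G_k(x+\xi-y)\,\phi_{l,a}(x)\,\phi_{j,b}(y)\,ds_y\,ds_x .
\]
On the supports of the two basis functions, \eqref{eq:geometry} gives
\[
|x-y|\ge c_\Gamma w\max(h_j,h_l)\ge4(q+3)p\max(h_j,h_l).
\]
Thus $U$ solves the Helmholtz equation near $\xi=0$. By Lemma~\ref{lem:kernel} and \eqref{eq:resolution}, the functions $z\mapsto U(zh_lt_l)$ and $z\mapsto U(-zh_jt_j)$ satisfy the hypothesis of Lemma~\ref{lem:fd}, up to a constant factor. Their values at an integer $\nu$ with $|\nu|\le qp$ are the entries of $\mt V$ obtained by shifting $a$, respectively $b$, by $\nu$. Up to errors $CN^{2q}e^{-cp}$, the entries of $\mt P_0\mt V$ and $\mt V\mt P_\alpha$ are therefore
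\[
P(-(t_l\cdot\nabla)^2)U(0)\qquad\text{and}\qquad P(-(t_j\cdot\nabla)^2)U(0).
\]
These numbers are equal by Lemma~\ref{lem:cheb}.
\end{proof}

\subsection{The matrix in the Fourier basis}

For $\omega\in(2\pi/N_j)\Z$, taken modulo $2\pi$, consider the vector with entries $N_j^{-1/2}e^{\ii(\omega+\alpha)a}$ on $\Gamma_j$ and zero on the other edges. It is an eigenvector of $\mt P_\alpha$ with eigenvalue $P(z_j(\omega+\alpha))$, where
\[
z_j(\omega)=h_j^{-2}Z(2-2\cos\omega).
\]
We enumerate the pairs $(j,\omega)$ by $1,\dots,N$ and denote these eigenvalues by $\lambda_1(\alpha),\dots,\lambda_N(\alpha)$. The enumeration is chosen so that the numbers $\lambda_a=\lambda_a(0)$ satisfy
\begin{equation}\label{eq:order}
\Re\lambda_1\le\Re\lambda_2\le\dots\le\Re\lambda_N .
\end{equation}
Let $\mt F_\alpha$ be the unitary matrix with the eigenvectors as columns. It can be applied in $O(N\log 2N)$ operations by fast Fourier transforms, and $\|\mt F_\alpha-\mt F_0\|\le N|\alpha|$.

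We split $\mt C_\alpha$ into its corner rows and the remainder of its corner columns. Then $O(p)$ transforms produce vectors $\mt x_a(\alpha),\mt y_b(\alpha)\in\C^{4Mw}$ with
\[
[\mt F_0^*\mt C_\alpha\mt F_\alpha]_{ab}=\mt x_a(\alpha)\cdot\mt y_b(\alpha).
\]
For $\mt W_\alpha=\mt F_0^*\mt V\mt F_\alpha$, Lemma~\ref{lem:commutator} gives
\begin{equation}\label{eq:cauchy}
\bigl|(\lambda_a-\lambda_b(\alpha))\,[\mt W_\alpha]_{ab}-\mt x_a(\alpha)\cdot\mt y_b(\alpha)\bigr|\le\eta .
\end{equation}
To recover $\mt W_0$ from this relation, we must control the small denominators.

\begin{lemma}\label{lem:separation}
There is a constant $c_0>0$ such that the following holds whenever
\begin{equation}\label{eq:imk}
0\le\Im k\le c_0N^{-4q}.
\end{equation}
\begin{enumerate}
\item[(i)] Let $0<\beta\le1/q$. For all $a,b$ there is an $\alpha\in\{0,\beta,\dots,2q\beta\}$ with $|\lambda_a-\lambda_b(\alpha)|\ge c\beta^{2q}$.
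\item[(ii)] If $b-a\ge2qM$, then $\Re(\lambda_b-\lambda_a)\ge\gamma$ and $|\arg(\lambda_b-\lambda_a)|\le\pi/4$, where $\gamma=cN^{-2q}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be any monic polynomial of degree $q$, and take $2q+1$ points of $\R/2\pi\Z$ with mutual distances at least $\beta$. We claim that
\begin{equation}\label{eq:sublevel}
|Q(z_j(\omega))|\ge c\beta^{2q}\quad\text{at one of these points.}
\end{equation}
At least $q+1$ of the points lie in $[0,\pi]$, or at least $q+1$ lie in $[-\pi,0]$. Their cosines differ by at least $1-\cos\beta\ge2\beta^2/\pi^2$. By \eqref{eq:Z}, the corresponding values of $z_j$ differ by at least some number $2r\ge c\beta^2$. Each of the $q$ roots of $Q$ is at distance less than $r$ from at most one of these values. Hence one value has distance at least $r$ from all the roots, which proves \eqref{eq:sublevel}.

Statement (i) is the case $Q=P-\lambda_a$. For (ii), observe that among the indices $a,\dots,b$ at least $2q+1$ belong to the same edge. Their frequencies are at least $2\pi/N$ apart. Apply \eqref{eq:sublevel} to the polynomial whose coefficients are the real parts of those of $P-\lambda_a$. In view of \eqref{eq:order}, this gives $\Re(\lambda_b-\lambda_a)\ge\gamma$. Finally, every eigenvalue satisfies $|\Im\lambda_n|\le CN^{2q}\Im k$, and this is at most $\gamma/2$ if $c_0$ is small.
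\end{proof}

Away from the diagonal we use a standard approximation of $1/\zeta$ by exponentials. For an integer $J\ge1$ let
\[
E(\zeta)=\frac1J\sum_{|\nu|\le J^2}\xi_\nu e^{-\xi_\nu\zeta},\qquad\xi_\nu=e^{\nu/J}.
\]
Then
\begin{equation}\label{eq:expsum}
|E(\zeta)-1/\zeta|\le C\gamma^{-2}e^{-J}\qquad\text{if }\Re\zeta\ge\gamma,\ |\arg\zeta|\le\pi/4 .
\end{equation}
To see this, write $1/\zeta=\int_\R\exp(s-\zeta e^s)\,ds$. The integrand is holomorphic and decays in the strip $|\Im s|\le\pi/8$, and its $L^1$ norm on each horizontal line there is at most $C/\gamma$. The trapezoidal rule with step $1/J$ thus has error at most $C\gamma^{-1}e^{-\pi^2J/4}$ \cite[Theorem 5.1]{TW14}. The terms with $\nu<-J^2$ contribute at most $e^{-J}$. Those with $\nu>J^2$ contribute at most $2\gamma^{-2}e^{-J}$, because $\xi e^{-\gamma\xi}\le2\gamma^{-2}\xi^{-1}$.

We now define an approximation of $\mt W_0$ by
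\begin{equation}\label{eq:Wtilde}
\widetilde{\mt W}_{ab}=
\begin{cases}
-E(\lambda_b-\lambda_a)\;\mt x_a(0)\cdot\mt y_b(0), & b-a\ge2qM,\\[3pt]
\dfrac{\mt x_a(\alpha)\cdot\mt y_b(\alpha)}{\lambda_a-\lambda_b(\alpha)}, & |a-b|<2qM,\\[9pt]
E(\lambda_a-\lambda_b)\;\mt x_a(0)\cdot\mt y_b(0), & a-b\ge2qM .
\end{cases}
\end{equation}
In the middle line, $\alpha\in\{0,\beta,\dots,2q\beta\}$ is chosen separately for each entry so as to maximize the modulus of the denominator.

\begin{lemma}\label{lem:compress}
Assume \eqref{eq:imk} and let $0<\delta\le1/2$. One can choose $\beta=c\delta/N^2$ and $p,J=O(\log(N/\delta))$ such that $\|\widetilde{\mt W}-\mt W_0\|\le\delta$.
\end{lemma}

\begin{proof}
We have $\|\mt W_\alpha-\mt W_0\|\le CN\beta$ by \eqref{eq:sign}. By \eqref{eq:cauchy} and Lemma~\ref{lem:separation}(i), the entries with $|a-b|<2qM$ have errors at most $C(N\beta+\eta\beta^{-2q})$.

For the other entries we use \eqref{eq:cauchy}, Lemma~\ref{lem:separation}(ii) and \eqref{eq:expsum}. Since $\|\mt C_0\|\le CN^{2q}+\eta$, their errors are at most
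\[
\eta/\gamma+C(N^{2q}+\eta)\gamma^{-2}e^{-J}.
\]
Choosing first $\beta$, and then $p$ and $J$, we make all these errors at most $\delta/N$.
\end{proof}

\subsection{Elimination}

Set $\mt B=\widetilde{\mt W}+2\ii\delta\,\mt I$. By \eqref{eq:sign} and Lemma~\ref{lem:compress},
\begin{equation}\label{eq:positive}
\Im\mt B\ge\delta\,\mt I .
\end{equation}
This matrix is quasiseparable of order $R=O(pJ^2)$. By this we mean that
\begin{equation}\label{eq:qs}
\mt B_{ab}=
\begin{cases}
\mt u_a^t\,\mt U_{a+1}\cdots\mt U_{b-1}\,\mt v_b, & a<b,\\
\mt f_a^t\,\mt L_{a-1}\cdots\mt L_{b+1}\,\mt g_b, & a>b,
\end{cases}
\end{equation}
with vectors in $\C^R$ and $R\times R$ matrices, empty products being the identity.

Indeed, put $r_{n,\nu}=e^{-\xi_\nu(\lambda_{n+1}-\lambda_n)}$. The first line of \eqref{eq:Wtilde}, extended to all $a<b$, has the form \eqref{eq:qs} with
\[
\mt u_a=\bigl(-J^{-1}\xi_\nu r_{a,\nu}\,\mt x_a(0)\bigr)_\nu,\qquad
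\mt U_n=\operatorname{diag}_\nu(r_{n,\nu}\mt I),\qquad
\mt v_b=\bigl(\mt y_b(0)\bigr)_\nu .
\]
To correct the entries with $0<b-a<2qM$, we append to $\mt u_a$ the list of corrections for $b=a+1,a+2,\dots$. We append the first unit vector to $\mt v_b$, and to $\mt U_n$ the shift that maps each unit vector to the next. The lower triangle is treated by transposition. The matrices $\mt U_n$ and $\mt L_n$ have at most $R$ nonzero entries, and by \eqref{eq:order} their norms are at most one. All these data are formed in $O(NR)$ operations.

The next lemma is a version of the known elimination for such matrices; compare \cite{EG99}.

\begin{lemma}\label{lem:lu}
An LU factorization of $\mt B$ can be computed in $O(NR^2)$ operations. It takes $O(NR)$ storage, and each subsequent solve takes $O(NR)$ operations.
\end{lemma}

\begin{proof}
The quadratic form of a Schur complement at a vector equals that of $\mt B$ at an extension of the vector. Hence every Schur complement inherits \eqref{eq:positive}, and all pivots have modulus at least $\delta$.

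Starting from $\mt X_1=0$, compute
\begin{equation}\label{eq:recursion}
\begin{aligned}
d_n&=\mt B_{nn}-\mt f_n^t\mt X_n\mt v_n, &
\tilde{\mt g}_n&=\mt g_n-\mt L_n\mt X_n\mt v_n,\\
\tilde{\mt u}_n^t&=\mt u_n^t-\mt f_n^t\mt X_n\mt U_n,\qquad &
\mt X_{n+1}&=\mt L_n\mt X_n\mt U_n+\tilde{\mt g}_n\tilde{\mt u}_n^t/d_n .
\end{aligned}
\end{equation}
We claim that after $n-1$ elimination steps the Schur complement has the entries
\[
\mt B_{ab}-\mt f_a^t\,\mt L_{a-1}\cdots\mt L_n\,\mt X_n\,\mt U_n\cdots\mt U_{b-1}\,\mt v_b\qquad(a,b\ge n).
\]
If this holds for $n$, the pivot is $d_n$. The rest of the pivot row and column is given by \eqref{eq:qs}, with $\tilde{\mt u}_n,\tilde{\mt g}_n$ in place of $\mt u_n,\mt g_n$. Subtracting their product divided by $d_n$ gives the claim for $n+1$.

Each step of \eqref{eq:recursion} costs $O(R^2)$ operations. Both triangular factors have the form \eqref{eq:qs}. The sums in forward and backward substitution can therefore be carried along in a single vector in $\C^R$, which is updated in $O(R)$ operations per unknown.
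\end{proof}

We can now state the complete method.

\begin{algorithm}\label{alg:main}
Given $\delta$, choose $\beta$, $p$ and $J$ as in Lemma~\ref{lem:compress}.
\begin{enumerate}
\item Assemble the rows of $\mt V$ for the first and last $2w$ indices of each edge.
\item Sort the Fourier modes according to \eqref{eq:order}. For $\alpha=0,\beta,\dots,2q\beta$, form $\mt C_\alpha$ and the vectors $\mt x_a(\alpha)$, $\mt y_b(\alpha)$.
\item Form the representation \eqref{eq:qs} and run the recursion \eqref{eq:recursion}.
\end{enumerate}
For each right hand side $\mt b$, return $\mt F_0\mt B^{-1}\mt F_0^*\mt b$.
\end{algorithm}

\section{Error and Complexity Analysis}\label{sec:analysis}

\subsection{The discrete equation}

It remains to account for the assembly in the first step. We use the usual geometrically graded Gauss rules.

\begin{lemma}\label{lem:quad}
Let $T,T'$ be elements of any partition of the edges into segments of length at most $\pi/\kappa$, and let $L\ge m$. On each of them take $O(m)$ polynomials of degree less than $m$ that are B-spline pieces or Legendre polynomials, normalized to be bounded by one. The matrix of $\VV_k$ between these two families can be computed with entrywise error $e^{-L}$ in $O(L^5)$ operations.
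\end{lemma}

\begin{proof}
Suppose that $T\ne T'$. Subdivide both elements dyadically towards their end points into $O(L)$ pieces. Discard the outermost pieces, whose relative length is at most $e^{-CL}$. This changes the integrals by at most $\frac12e^{-L}$, because $\int_\Gamma|G_k(x-y)|\,ds_y\le C$.

A remaining piece $I\subset T$ has distance at least $|I|$ from the ends of $T$, and hence at least $c_\Gamma|I|$ from $T'$. For fixed $y\in T'$, Lemma~\ref{lem:kernel} shows that the integrand is holomorphic in a Bernstein ellipse about $I$ whose parameter depends only on $c_\Gamma$. It is bounded there by $C^m\log(2+1/|I|)$. The same holds in the other variable. Tensor Gauss rules with $O(L)$ nodes per piece thus give the required accuracy.

There are $O(L^2)$ nodes per element and $O(L^4)$ kernel values. The polynomials are evaluated by their recurrences in $O(m^2)$ operations per node. Two matrix products then give all integrals in $O(L^5)$ operations.

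If $T=T'\subset\Gamma_j$, each integral has the form $\int_0^{|T|}G_k(rt_j)Q(r)\,dr$. Here $Q$ is a polynomial of degree less than $2m$, bounded by $2|T|$, and its values are given exactly by $m$-point Gauss rules. The same graded rule in $r$ has $O(L^2)$ nodes, each of which costs $O(m^3)$ operations for all integrals together.
\end{proof}

\begin{theorem}\label{thm:discrete}
Let $\Gamma$ be rational and $\kappa=\Re k\ge1$. Let the mesh be uniform on each edge, with $n_j\ge2m-1$ and $\kappa h_j\le\vartheta<\pi$. Suppose that $k$ is real or, more generally, satisfies \eqref{eq:imk}. For $0<\delta\le1/2$ put
\[
L=m+\log(N/\delta).
\]
In $O(NL^6)$ operations, quadrature included, Algorithm~\ref{alg:main} factors an invertible matrix $\mt V+\mt E$ with
\begin{equation}\label{eq:backward}
\|\mt E-2\ii\delta\,\mt I\|\le\delta,\qquad\text{and hence}\qquad\|\mt E\|\le3\delta .
\end{equation}
The factorization takes $O(NL^3)$ storage, and each system $(\mt V+\mt E)\mt s=\mt b$ is solved in $O(NL^3)$ operations. The constants depend only on $\Gamma$ and $\vartheta$. If $\mt V$ is invertible and $6\delta\|\mt V^{-1}\|\le1$, then
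\[
|\mt s-\mt V^{-1}\mt b|\le6\delta\,\|\mt V^{-1}\|\,|\mt V^{-1}\mt b| .
\]
\end{theorem}

\begin{proof}
The first step involves $O(NL)$ pairs of elements. By Lemma~\ref{lem:quad}, the required entries can be computed with error $e^{-p}$ in $O(NL^6)$ operations. These errors change $\mt C_\alpha$ by at most $CN^{2q+1}e^{-p}$ in norm. Thus Lemma~\ref{lem:commutator}, and with it Lemma~\ref{lem:compress}, holds for the computed matrices.

The second step costs $O(NL^2)$. Since $R=O(L^3)$, Lemma~\ref{lem:lu} gives the bounds for the third step, for the storage and for the solves. The matrix that has been factored is
\[
\mt F_0\mt B\mt F_0^*=\mt V+2\ii\delta\,\mt I+\mt F_0(\widetilde{\mt W}-\mt W_0)\mt F_0^* .
\]
It is invertible by \eqref{eq:positive}, and \eqref{eq:backward} follows from Lemma~\ref{lem:compress}. The last estimate is a consequence of $\mt s-\mt V^{-1}\mt b=-\mt V^{-1}\mt E\,\mt s$.
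\end{proof}

The combined field equation, which was left open in \cite{GGN12}, can be solved in the same way.

\begin{corollary}\label{cor:bw}
In the setting of Theorem~\ref{thm:discrete}, let $\Gamma$ be a simple closed polygon, $k=\kappa$ and $m=1$. Let $\mt K$ be the Galerkin matrix of the Brakhage--Werner operator $\frac12I+K_\kappa-\ii\kappa V_\kappa$, where $K_\kappa$ is the double layer operator. Suppose that $\mt K$ is invertible and that a bound $\rho\ge\max(1,\|\mt K^{-1}\|)$ is given. Then $\mt K\mt s=\mt b$ can be solved with relative error $\varepsilon\le1/2$ in $O(N\log^6(N\rho/\varepsilon))$ operations.
\end{corollary}

\begin{proof}
Since $|H_1^{(1)}(\zeta)|\le C(1+1/|\zeta|)e^{-\Im\zeta}$ for $|\arg\zeta|\le3\pi/8$, Lemma~\ref{lem:kernel} holds for $\nabla G_\kappa$ with $\kappa+1/|x|$ in place of the logarithm. The double layer kernel vanishes on $\Gamma_j\times\Gamma_j$. On $\Gamma_l\times\Gamma_j$ with $l\ne j$, it is an integrable function of $x-y$ that solves the Helmholtz equation. As $\kappa$ is real, the conjugate kernels have the same properties. In Lemma~\ref{lem:quad}, the contribution of the discarded pieces increases only by a factor $O(L)$ after division by $\kappa$.

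Now consider
\[
\mt H=\frac1\kappa\begin{pmatrix}0&\mt K\\ \mt K^*&0\end{pmatrix},
\]
indexed by two copies of every edge. This matrix is Hermitian and satisfies \eqref{eq:sign}. Its blocks between copies of the same edge are Toeplitz matrices. Its other blocks are zero or have kernels of the kind used in the proof of Lemma~\ref{lem:commutator}. The proof of Theorem~\ref{thm:discrete} therefore applies to $\mt H$, with $2M$ in place of $M$. Take $\delta=\varepsilon/(6\kappa\rho)$ and the right hand side $(\mt b/\kappa,0)$, for which the exact solution is $(0,\mt K^{-1}\mt b)$.
\end{proof}

\subsection{Preliminary steps for the continuous equation}

We turn to \eqref{eq:sl}. The incident field is a plane wave or a point source,
\begin{equation}\label{eq:incident}
u_k^{\rm inc}(x)=e^{\ii k\,t\cdot x}\quad(|t|=1)\qquad\text{or}\qquad
u_k^{\rm inc}(x)=G_k(x-x^*)\quad(x^*\notin\Gamma).
\end{equation}
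From now on constants may also depend on $x^*$. Fix a bounded neighborhood $\mathcal N$ of $\Gamma$, whose closure excludes $x^*$ in the second case. Then $u_k^{\rm inc}$ and $\partial_ku_k^{\rm inc}$ have norms at most $C\kappa$ in $H^1(\mathcal N)$.

We shall discretize the equation at $k=\kappa+\ii\tau$ with a very small $\tau>0$. This makes the form coercive, as in \cite{BH86}, and removes the question of Galerkin stability. The price is a loss of powers of $\kappa/\tau$, which exponentially accurate approximation will absorb.

\begin{lemma}\label{lem:damping}
For $k=\kappa+\ii\tau$ with $0<\tau\le1$,
\begin{align}
\Im\bigl(k\,\VV_k(\sigma,\sigma)\bigr)&\ge\tau|k|^{-2}\|\sigma\|^2,\label{eq:coercive}\\
\|S_k\sigma\|_{H^1(\R^2)}&\le|k|\tau^{-1}\|\sigma\|,\label{eq:continuous}\\
\|V_k-V_\kappa\|&\le C\kappa^2\tau .\label{eq:perturb}
\end{align}
\end{lemma}

\begin{proof}
We have
\[
\Im\frac{k}{|\xi|^2-k^2}=\frac{\tau\,(|\xi|^2+|k|^2)}{\bigl||\xi|^2-k^2\bigr|^2}.
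\]
The right hand side is at least $\tau|k|^{-2}(1+|\xi|^2)^{-1}$, which gives \eqref{eq:coercive}. The left hand side is at most $|k|/\bigl||\xi|^2-k^2\bigr|$. Hence $|k|\,\bigl||\xi|^2-k^2\bigr|\ge\tau(1+|\xi|^2)$, which gives \eqref{eq:continuous}.

Let $\chi\in C_c^\infty(\R^2)$ be equal to one near $\Gamma-\Gamma$, and put $g=\chi(G_k-G_\kappa)$. By Plancherel's theorem,
\[
\|V_k-V_\kappa\|\le\sup_\xi\,(1+|\xi|^2)|\hat g(\xi)|\le\|(1-\Delta)g\|_{L^1}.
\]
On bounded sets, the function $\dot G=\partial_kG_k=-\frac{\ii}{4}|x|H_1^{(1)}(k|x|)$ satisfies
\[
|\dot G|\le C,\qquad|\nabla\dot G|=|k|\,|x|\,|G_k|\le C\kappa,\qquad-\Delta\dot G=k^2\dot G+2kG_k .
\]
So $\|(1-\Delta)(\chi\dot G)\|_{L^1}\le C\kappa^2$. Integration from $\kappa$ to $k$ proves \eqref{eq:perturb}.
\end{proof}

In particular, \eqref{eq:sl} has a unique solution $\sigma_k$ when $\tau>0$.

\begin{lemma}\label{lem:regularity}
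There are constants $\mu,c_1\in(0,1)$ with the following property. If $x\in\Gamma_j$ is not a corner, then $z\mapsto\sigma_k(x+zt_j)$ extends holomorphically to $|z|\le c_1d(x)$, and
\begin{equation}\label{eq:analytic}
|\sigma_k(x+zt_j)|\le A\,d(x)^{\mu-1}e^{\kappa|\Im z|},\qquad A=C\kappa^7\tau^{-2}.
\end{equation}
Moreover $\sigma_k\in L^{r_0}(\Gamma)$, where $1/r_0=1-\mu/2$.
\end{lemma}

\begin{proof}
The field $u=u_k^{\rm inc}-S_k\sigma_k$ solves the Helmholtz equation in $\mathcal N\setminus\Gamma$ and vanishes on $\Gamma$. By \eqref{eq:coercive}, $\|\sigma_k\|\le C\kappa^4/\tau$. By \eqref{eq:continuous}, it follows that $\|u\|_{H^1(\mathcal N)}\le B:=C\kappa^5\tau^{-2}$.

We first apply the standard hole-filling argument at a corner. Let $\mathcal E(r)$ be the integral of $|\nabla u|^2$ over the part of $\mathcal N$ within distance $r$ of the corner, and let $r\le c/\kappa$. A circle of radius $r'\le2r$ about the corner meets $\Gamma$, so that $\int|u|^2\le4r'^2\int|\nabla u|^2$ on almost every such circle. Test the equation with $\chi^2u$, where $\chi$ decreases from one to zero between the radii $r$ and $2r$. This gives
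\[
\mathcal E(r)\le32|k|^2r^2\,\mathcal E(2r)+C\bigl(\mathcal E(2r)-\mathcal E(r)\bigr).
\]
For small $c$ we conclude that $(C+1)\mathcal E(r)\le(C+\frac12)\mathcal E(2r)$. Iteration yields
\begin{equation}\label{eq:decay}
\mathcal E(r)^{1/2}\le CB(\kappa r)^{2\mu}
\end{equation}
for some $\mu\in(0,\frac12]$. For $r>c/\kappa$ this bound is trivial.

Next let $d=d(x)$, and consider the disc of radius $r=cd$ about $x$. For small $c$ it lies in $\mathcal N$ and meets $\Gamma$ in a diameter. The restriction of $u$ to either half disc extends by odd reflection to a solution in the whole disc. Let $v$ be the derivative of this extension in the direction normal to $\Gamma_j$. By the jump relation, $\sigma_k$ is locally the difference of the two functions $v$ obtained in this way. By \eqref{eq:decay}, the $L^2$ norm of $v$ on the disc is at most $CB\kappa d^{2\mu}$.

Let $\chi$ now decrease from one to zero between the radii $r/2$ and $3r/4$ about $x$. Then $\chi v=G_k*g$ with $g=-2\nabla\chi\cdot\nabla v-v\Delta\chi$. Caccioppoli's inequality gives
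\[
\|g\|_{L^1}\le C(\kappa+1/r)\|v\|_{L^2}\le CB\kappa^2d^{2\mu-1}.
\]
The support of $g$ has distance at least $r/2$ from $x$. Lemma~\ref{lem:kernel} and the bound $\log(2+1/d)\le Cd^{-\mu}$ now prove \eqref{eq:analytic} for $|z|\le r/8$.

The function so defined away from the corners belongs to $L^{r_0}(\Gamma)$. This space embeds in $H^{-1/2}(\Gamma)$, because $r_0>1$ and traces of $H^1$ functions are integrable to every finite power. The difference between this function and $\sigma_k$ is an element of $H^{-1}(\R^2)$ supported in finitely many points. It is therefore zero.
\end{proof}

We now choose the trial space. Given the order $m$, let
\[
w_0=\lceil50m/c_1\rceil,\qquad n_j=\max\bigl(\lceil40\kappa|\Gamma_j|\rceil,\,3w_0\bigr).
\]
Then $\kappa h_j\le1/40$ and $m\le N\le C(\kappa+m)$. The first and the last $w_0$ elements of an edge form its \emph{end zones}. We subdivide each element that touches a corner at the distances $2^{-\nu}h_j$ from that corner, for $\nu=1,\dots,m$. To the $N$ B-splines we add the Legendre polynomials of degree less than $m$ on each of the resulting elements of the end zones. This adds $O(m^2)$ functions. The enlarged family is linearly dependent, but this will do no harm. We write $v_{\mt s}$ for the function with coefficient vector $\mt s$.

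\begin{lemma}\label{lem:approx}
There is a coefficient vector $\mt s_0$ such that
\[
\|\sigma_k-v_{\mt s_0}\|\le CANe^{-cm},\qquad|\mt s_0|\le C^mAN^2 .
\]
\end{lemma}

\begin{proof}
It suffices to estimate the error in $L^{r_0}(\Gamma)$. We use de Boor's dual functionals for B-splines of order $m$. Each is bounded by $(2m+1)9^{m-1}$ times the supremum norm on the support of its B-spline \cite[Theorem 4.41]{S07}. Let $\tilde\sigma$ be the corresponding quasi-interpolant of $\sigma_k$, formed with those B-splines that are not supported in an end zone. By \eqref{eq:analytic}, its coefficients are at most $C^mAN$.

Let $T\subset\Gamma_j$ be an element outside the end zones, with midpoint $x$. On $T$ the quasi-interpolation reproduces polynomials of degree less than $m$, and it uses only values within distance $mh_j$ of $x$. We have $40mh_j\le c_1d(x)$, and $|\sigma_k(x+zt_j)|\le CANe^m$ for $|z|\le40mh_j$. The Taylor polynomial of degree $m-1$ therefore has error at most $CAN(e/40)^m$ for $|z|\le mh_j$. Consequently
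\[
|\sigma_k-\tilde\sigma|\le CAN\,m\,(9e/40)^m\le CANe^{-cm}\qquad\text{on }T .
\]

Now let $T$ be one of the $O(m)$ elements of the end zones. If $T$ does not touch a corner, then $d\ge|T|$ on $T$. Thus $\sigma_k$ is holomorphic and bounded by $CA|T|^{\mu-1}$ within distance $c_1|T|$ of $T$. Some polynomial of degree less than $m$ approximates it on $T$ with uniform error $CA|T|^{\mu-1}e^{-cm}$. The error in $L^{r_0}(T)$ is then at most $CA|T|^{\mu/2}e^{-cm}$. If $T$ touches a corner, we use the zero polynomial, with error at most $CA|T|^{\mu/2}\le CA2^{-\mu m/2}$.

The differences between these polynomials and $\tilde\sigma$ are bounded by $C^mAN$. The same bound, with a larger $C$, holds for their Legendre coefficients. Adding the differences to $\tilde\sigma$ gives $v_{\mt s_0}$.
\end{proof}

\subsection{Convergence}

We can now prove the result for the scattering problem at a real wave number.

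\begin{theorem}\label{thm:continuous}
Let $\Gamma$ be rational, let $\kappa\ge1$, and let the incident field be given by \eqref{eq:incident}. Suppose that $V_\kappa$ is invertible and that a bound $\rho\ge\max(1,\|V_\kappa^{-1}\|)$ is given. For $0<\varepsilon\le1/3$ put
\[
L=\log(\kappa\rho/\varepsilon).
\]
Then a piecewise polynomial $v$ with $\|\sigma_\kappa-v\|\le\varepsilon$ can be computed in
\[
O\bigl((\kappa+L)L^6\bigr)
\]
operations. The constant depends only on $\Gamma$ and, for a point source, on $x^*$. After one plane wave has been treated, each further direction of incidence costs $O((\kappa+L)L^3)$ operations.
\end{theorem}

\begin{proof}
We take
\[
k=\kappa+\ii\tau,\qquad\tau=e^{-C_1L},\qquad m=\lceil C_2C_1L\rceil,\qquad\delta=e^{-C_3L},
\]
with constants $C_1,C_2,C_3\ge1$ to be fixed below. In particular $\tau\le1/2$.

First we compare the two wave numbers. We have $\|\sigma_\kappa\|\le C\kappa\rho$ and
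\[
V_\kappa(\sigma_k-\sigma_\kappa)=(V_\kappa-V_k)\sigma_k+(u_k^{\rm inc}-u_\kappa^{\rm inc})|_\Gamma .
\]
If $C_1$ is large, then $\rho\|V_k-V_\kappa\|\le1/2$ by \eqref{eq:perturb}. It follows that
\begin{equation}\label{eq:twok}
\|\sigma_k-\sigma_\kappa\|\le C\kappa^3\rho^2\tau\le\varepsilon/3 .
\end{equation}

Next we describe the computation, assuming for the moment that \eqref{eq:imk} holds. Let $\mt V^+$ be the Galerkin matrix of $\VV_k$ for the enlarged family, and let $\mt b$ be the load vector. The leading block of $\mt V^+$ is $\mt V$, and we replace it by the matrix $\mt V+\mt E$ of Theorem~\ref{thm:discrete}. We compute the other blocks with total error at most $\delta/2$ in norm, and add $2\ii\delta$ to the diagonal of the last block. The system that we solve is thus
\begin{equation}\label{eq:bordered}
(\mt V^++\mt E^+)\,\mt s=\mt b+\mt r,\qquad
\|\mt E^+-2\ii\delta\,\mt I\|\le\tfrac32\delta,\qquad|\mt r|\le\delta,
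\end{equation}
where $\mt r$ is the quadrature error in the load vector. Since $\Im\mt V^+\ge0$, the matrix is invertible. The output is $v=v_{\mt s}$.

To estimate the error, let $\mt e=\mt s-\mt s_0$, with $\mt s_0$ from Lemma~\ref{lem:approx}. Then \eqref{eq:bordered} gives
\[
\VV_k(v_{\mt e},v_{\mt e})+\mt e^*\mt E^+\mt e
=\VV_k(\sigma_k-v_{\mt s_0},v_{\mt e})+\mt e^*(\mt r-\mt E^+\mt s_0).
\]
Multiply by $k$ and take imaginary parts. Because $\tau\le1/2$,
\[
\Im(k\,\mt e^*\mt E^+\mt e)\ge\bigl(2\kappa-\tfrac32|k|\bigr)\delta|\mt e|^2\ge\tfrac14\delta|\mt e|^2 .
\]
With \eqref{eq:coercive} and \eqref{eq:continuous} we obtain
\[
\frac{\tau}{|k|^2}\|v_{\mt e}\|^2+\frac\delta4|\mt e|^2
\le\frac{|k|^2}{\tau}\|\sigma_k-v_{\mt s_0}\|\,\|v_{\mt e}\|
+|k|\,\delta\,(1+4|\mt s_0|)\,|\mt e| .
\]
Young's inequality and Lemma~\ref{lem:approx} now yield
\begin{equation}\label{eq:final}
\|\sigma_k-v_{\mt s}\|\le C(\kappa/\tau)^4A\,\bigl(Ne^{-cm}+\delta^{1/2}C^mN^2\bigr).
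\end{equation}

We can now fix the constants. Since $(\kappa/\tau)^4A\le Ce^{17C_1L}$ and $N\le C(e^L+m)$, there is a value of $C_2$ for which the first term in \eqref{eq:final} is at most $\varepsilon/3$ for every $C_1\ge1$. With this value, $N\le CC_1e^L$. We then take $C_1$ so large that \eqref{eq:twok} holds and that $\tau\le c_0N^{-4q}$, which is \eqref{eq:imk}. Finally we take $C_3$ so large that the second term in \eqref{eq:final} is at most $\varepsilon/3$. Altogether, $\|\sigma_\kappa-v_{\mt s}\|\le\varepsilon$.

It remains to count operations. We have $N=O(\kappa+L)$ and $m+\log(N/\delta)=O(L)$, so the leading block is factored in $O(NL^6)$ operations. The other blocks involve $O(NL)$ pairs of elements and cost $O(NL^6)$ by Lemma~\ref{lem:quad}. There are $O(L^2)$ additional unknowns. Their Schur complement is formed with $O(L^2)$ solves, at a cost of $O(NL^5)$, and is factored in $O(L^6)$ operations.

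The incident field is holomorphic and bounded in a Bernstein ellipse of fixed parameter about each element. Gauss rules with $O(L)$ nodes per element therefore give the load vector in $O(NL^3)$ operations. Solving \eqref{eq:bordered} then costs $O(NL^3)$. Only these last two steps depend on the direction of incidence.
\end{proof}

For most wave numbers, $\rho$ can be taken to be a power of $\kappa$. Let $\Gamma$ be a simple closed polygon and let $\epsilon_0>0$. Chandler-Wilde and Sadeghi \cite[Corollary 2.8 and (2.5)]{CWS26} show that $\|V_\kappa^{-1}\|\le C\kappa^9$ for all $\kappa\ge1$ outside a set of Lebesgue measure at most $\epsilon_0$, with $C$ depending on $\Gamma$ and $\epsilon_0$. For a rational polygon and $\kappa\ge2$ outside this set, Theorem~\ref{thm:continuous} thus reaches any accuracy $\kappa^{-n}$, with $n$ fixed, in $O(\kappa\log^6\kappa)$ operations.

\section{Examples and Limitations}\label{sec:examples}

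\subsection{Effect of the geometry}

The square and the rectangle in the experiments of \cite{GGN12} have $q=2$, and the equilateral triangle has $q=3$. The value $q=2$ covers every arrangement of horizontal and vertical walls. Examples are open cavities, bent ducts, and systems of rooms joined by narrow doors. The lengths and positions of the edges are arbitrary, and only their directions are restricted.

Polygons with an irrational angle are not covered, and Lemma~\ref{lem:cheb} has no analogue for them. Indeed, suppose that continuous functions $Q_1,Q_2$ of the tangential frequencies on two edges at an angle $\theta$ agree on all plane waves:
\[
Q_1(\kappa\cos\varphi)=Q_2(\kappa\cos(\varphi-\theta))\qquad\text{for all }\varphi .
\]
This function of $\varphi$ is even about $0$ and about $\theta$, so it has the periods $2\theta$ and $2\pi$. If $\theta/\pi$ is irrational, it is constant. Our constants grow with $q$, so the theorems do not extend by approximating the angles either.

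\subsection{Rounding errors and practical cost}

The theorems count exact operations. We add an observation about error growth in the recursion \eqref{eq:recursion}. Suppose that each assignment commits an absolute error at most $\epsilon_0$, and let $\mt R_n$ be the error in the assignment of $\mt X_{n+1}$. Define $\mt Y_1=0$ and $\mt Y_{n+1}=\mt L_n\mt Y_n\mt U_n+\mt R_n$. Then $\|\mt Y_n\|\le N\epsilon_0$, because $\mt L_n$ and $\mt U_n$ are contractions.

The vectors in \eqref{eq:qs} have norms $e^{O(L)}$, with $L$ as in Theorem~\ref{thm:discrete}. Hence $\mt X_n-\mt Y_n$ satisfies the exact recursion for data $\mt B_{nn},\mt u_n,\mt g_n$ perturbed by $e^{O(L)}\epsilon_0$. If $\epsilon_0=e^{-CL}$ with $C$ large, the computed factors are exact for a matrix within $\delta/2$ of $\mt B$. Thus $O(L)$ digits after the binary point suffice for the recursion.

We have not optimized the powers of the logarithms, and we report no numerical experiments. In particular, we make no claim about the problem size at which Algorithm~\ref{alg:main} overtakes existing solvers, or about its behavior in double precision.

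\begin{thebibliography}{99}

\bibitem{BH86}
A.~Bamberger and T.~Ha Duong.
Formulation variationnelle espace-temps pour le calcul par potentiel retard\'e de la diffraction d'une onde acoustique (I).
{\em Math. Methods Appl. Sci.}, 8:405--435, 1986.

\bibitem{B06}
N.~R.~T. Biggs.
A new family of embedding formulae for diffraction by wedges and polygons.
{\em Wave Motion}, 43:517--528, 2006.

\bibitem{BLP94}
J.~H. Bramble, Z.~Leyk, and J.~E. Pasciak.
The analysis of multigrid algorithms for pseudodifferential operators of order minus one.
{\em Math. Comp.}, 63:461--478, 1994.

\bibitem{BLS26}
O.~P. Bruno, S.~A. Lamas, and M.~A. Santana.
Two-level integral-equation preconditioning for scattering by trapping obstacles.
arXiv:2612.49498.

\bibitem{CHLT15}
S.~N. Chandler-Wilde, D.~P. Hewett, S.~Langdon, and A.~Twigger.
A high frequency boundary element method for scattering by a class of nonconvex obstacles.
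{\em Numer. Math.}, 129:647--689, 2015.

\bibitem{CL07}
S.~N. Chandler-Wilde and S.~Langdon.
A Galerkin boundary element method for high frequency scattering by convex polygons.
{\em SIAM J. Numer. Anal.}, 45:610--640, 2007.

\bibitem{CWS26}
S.~N. Chandler-Wilde and S.~Sadeghi.
Integral equation methods for scattering by general compact obstacles: wavenumber-explicit estimates.
arXiv:2601.19456.

\bibitem{CGSXZ07}
S.~Chandrasekaran, M.~Gu, X.~Sun, J.~Xia, and J.~Zhu.
A superfast algorithm for Toeplitz systems of linear equations.
{\em SIAM J. Matrix Anal. Appl.}, 29:1247--1266, 2007.

\bibitem{CS05}
R.~V. Craster and A.~V. Shanin.
Embedding formulae for diffraction by rational wedge and angular geometries.
{\em Proc. R. Soc. A}, 461:2227--2242, 2005.

\bibitem{EG99}
Y.~Eidelman and I.~Gohberg.
On a new class of structured matrices.
{\em Integral Equations Operator Theory}, 34:293--324, 1999.

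\bibitem{EY09}
B.~Engquist and L.~Ying.
A fast directional algorithm for high frequency acoustic scattering in two dimensions.
{\em Commun. Math. Sci.}, 7:327--345, 2009.

\bibitem{GRS25}
J.~Galkowski, M.~Rachh, and E.~A. Spence.
Helmholtz boundary integral methods and the pollution effect.
arXiv:2507.22797.

\bibitem{GGN12}
S.~Gemmrich, J.~Gopalakrishnan, and N.~Nigam.
Convergence analysis of a multigrid algorithm for the acoustic single layer equation.
{\em Appl. Numer. Math.}, 62:767--786, 2012.

\bibitem{GL23}
A.~Gibbs and S.~Langdon.
An efficient frequency-independent numerical method for computing the far-field pattern induced by polygonal obstacles.
arXiv:2310.17603.

\bibitem{GKO95}
I.~Gohberg, T.~Kailath, and V.~Olshevsky.
Fast Gaussian elimination with partial pivoting for matrices with displacement structure.
{\em Math. Comp.}, 64:1557--1576, 1995.

\bibitem{GLHM17}
H.~Guo, Y.~Liu, J.~Hu, and E.~Michielssen.
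A butterfly-based direct integral-equation solver using hierarchical LU factorization for analyzing scattering from electrically large conducting objects.
{\em IEEE Trans. Antennas Propag.}, 65:4742--4750, 2017.

\bibitem{KKM79}
T.~Kailath, S.-Y. Kung, and M.~Morf.
Displacement ranks of matrices and linear equations.
{\em J. Math. Anal. Appl.}, 68:395--407, 1979.

\bibitem{LAG14}
J.~Lai, S.~Ambikasaran, and L.~Greengard.
A fast direct solver for high frequency scattering from a large cavity in two dimensions.
{\em SIAM J. Sci. Comput.}, 36:B887--B903, 2014.

\bibitem{MR05}
P.~G. Martinsson and V.~Rokhlin.
A fast direct solver for boundary integral equations in two dimensions.
{\em J. Comput. Phys.}, 205:1--23, 2005.

\bibitem{MR07}
P.~G. Martinsson and V.~Rokhlin.
A fast direct solver for scattering problems involving elongated structures.
{\em J. Comput. Phys.}, 221:288--302, 2007.

\bibitem{MRT05}
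P.~G. Martinsson, V.~Rokhlin, and M.~Tygert.
A fast algorithm for the inversion of general Toeplitz matrices.
{\em Comput. Math. Appl.}, 50:741--752, 2005.

\bibitem{S07}
L.~L. Schumaker.
{\em Spline Functions: Basic Theory}.
Cambridge University Press, third edition, 2007.

\bibitem{TW14}
L.~N. Trefethen and J.~A.~C. Weideman.
The exponentially convergent trapezoidal rule.
{\em SIAM Rev.}, 56:385--458, 2014.

\end{thebibliography}
\end{document}
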